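\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\law}{\stackrel{\mathcal L}{\to}}
\DeclareMathOperator{\BER}{BER}
\DeclareMathOperator{\BIN}{BIN}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Domination Number of Proportional-Edge Catch Digraphs\\ in Every Dimension, with an Application to Testing Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
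\maketitle

\begin{abstract}
\noindent
The parameterized interval catch digraph is the one-dimensional member of the family of proportional-edge proximity catch digraphs. These digraphs are defined on a simplex in $\R^d$ by an expansion parameter and a center. The limit law of their domination number has been known for $d=1$, and for uniform data when $d=2$. We find it for uniform data in every dimension and for all parameter values. In particular, we prove the 2005 conjecture of Ceyhan and Priebe that the critical limit law is carried by $\{d,d+1\}$. At the centroid we obtain the exact asymptotics of the probability of each smaller value, and we show that the probability of $d+1$ converges exponentially fast. The jumps of the limit law are resolved on the scale $n^{-1/d}$. For non-uniform data we give a necessary and sufficient condition for a limit law to exist, which is new even for $d=1$, and we compute the law for densities of power type. Finally, we determine how fast the number of cells may grow before the usual normal test of uniformity loses its level, and we give a binomial test which tolerates many more cells.
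\end{abstract}

\section{Introduction}

A proximity catch digraph (PCD) attaches a region to each data point and draws arcs from that point to the data points in its region. Its domination number is the least number of these regions that cover the data. This number measures the complexity of a class cover in classification, and it also serves as a test statistic for spatial patterns. In this article we find its distribution for the proportional-edge family in an arbitrary dimension $d$.

On the line, \cite{PDM} computed the distribution for class cover catch digraphs with uniform data. \cite{C08} treated non-uniform data, and \cite{XW} proved a central limit theorem. \cite{C10,C20} embedded these digraphs in the family of parameterized interval catch digraphs (PICDs), with parameters $r\ge1$ and $c\in(0,1)$. From the exact distribution for uniform data in one interval, he showed that the domination number tends to $2$ below $r^*=1/\max(c,1-c)$ and to $1$ above it. At $r^*$ the limit is $1$ plus a Bernoulli variable, whose parameter is $r^*/(r^*+1)$ if $c\ne1/2$ and $4/9$ if $c=1/2$. He extended this theorem to densities with sufficiently many one-sided derivatives and to a fixed number of intervals. These calculations use the ordering of the line, and \citet[Section 8]{C20} names the passage to higher dimensions as a challenging problem.

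In the plane, the limit law for uniform data is due to \cite{CP05,CP07}. For general $d$, \citet[Section 7]{CP05} conjectured that, when the center is the centroid and $r=(d+1)/d$, the domination number $\g_n$ of $n$ uniform points satisfies
\begin{equation}\label{eq:conj}
\lim_{n\to\infty}P(d\le\g_n\le d+1)=1 .
\end{equation}
\cite{C11} raised the question of the limit law for general centers. To our knowledge these questions have remained open for $d\ge3$.

We prove a theorem for all $d$, $r$ and $c$ which contains the one- and two-dimensional limit laws and implies \eqref{eq:conj}. We also strengthen the one-dimensional theory: we replace its smoothness assumptions by a necessary and sufficient condition, and we let the number of intervals grow with $n$. The earlier calculations on the line condition on the sample extremes and look for a dominating point near the center. We condition on the $d+1$ candidate dominating points and look for uncovered points near the boundary. In barycentric coordinates the uncovered sets are cut out by upper bounds on the coordinates, so they can be handled in any dimension.

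Section \ref{sec:def} defines the digraphs. Section \ref{sec:one} gives the exact distribution in one simplex and its asymptotics for uniform data. Non-uniform data are treated in Section \ref{sec:nonunif}, multiple simplices in Section \ref{sec:mult}, and tests of uniformity in Section \ref{sec:test}. Section \ref{sec:disc} concludes. The longer proofs are given in full in the Supplementary Materials at the end.

\section{A Parameterized Random Catch Digraph Family in $\R^d$}
\label{sec:def}

Let $d\ge1$, $k:=d+1$ and $K:=\{1,\dots,k\}$. Using barycentric coordinates, we identify a simplex in $\R^d$ with
$\Delta:=\{x\in[0,1]^k:\sum_i x_i=1\}$. Its vertices are $e_1,\dots,e_k$, and $\U$ denotes the uniform distribution on it. Fix an \emph{expansion parameter} $r\in[1,\infty)$ and a \emph{center} $c$ in the interior of $\Delta$. The \emph{vertex regions} and \emph{proximity regions} are
\[
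R_i:=\Bigl\{x\in\Delta:\frac{x_i}{c_i}=\max_j\frac{x_j}{c_j}\Bigr\},
\qquad
N(x,r,c):=\{z\in\Delta: z_i\ge 1-r(1-x_i)\}\quad\text{for }x\in R_i .
\]
Let $\X_n$ be a random sample of size $n$ from a distribution $F$ on $\Delta$. We always assume that $F$ gives no mass to hyperplanes of $\R^d$, so ties may be ignored. The \emph{proportional-edge PCD} has vertex set $\X_n$ and an arc from $x$ to $z$ whenever $z\in N(x,r,c)$.

\subsection{Relation to PICDs}

For $d=1$, identify $x\in(0,1)$ with $(1-x,x)$ and the center with $(1-c,c)$. The proximity region is then $[0,\min(1,rx)]$ for $x<c$ and $[\max(0,1-r(1-x)),1]$ for $x>c$, so the digraph is almost surely the PICD of \cite{C20}. For $d=2$ it is the digraph of \cite{CP07}. The barycentric description in general dimension follows \cite{MC}.

\subsection{Domination Number}

A set of vertices is \emph{dominating} if its proximity regions cover $\X_n$. The least size of such a set is the \emph{domination number} $\g_n=\g_n(F,r,c)$. Put
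\[
\mu:=\min_i c_i,\qquad J:=\{i:c_i=\mu\},\qquad q:=|J|,\qquad r^*:=\frac1{1-\mu},\qquad a_i:=1-r(1-c_i).
\]
Then $1<r^*\le(d+1)/d$. At $r=r^*$ we have $a_i=0$ for $i\in J$ and $0<a_i<1$ for $i\notin J$. For $t\in[0,\infty]$ let
\[
R_i(t):=\{x\in R_i:x_i<c_i+t\},\qquad V_i(t):=F(R_i(t)),\qquad Z_i:=\min\{x_i-c_i:x\in\X_n\cap R_i\},
\]
with $Z_i=\infty$ if $R_i$ contains no sample point. We have $Z_i\ge0$, and $V_i$ is continuous with $V_i(0)=0$. For $u\in[0,\infty]^k$, $I\subseteq K$ and a family $\A$ of nonempty subsets of $K$, define the \emph{uncovered sets}
\[
U_I(u):=\{z\in\Delta:z_i<a_i+ru_i\text{ for all }i\in I\},\qquad U_\A(u):=\bigcup_{I\in\A}U_I(u).
\]
Let $Q_n(\A):=P(\X_n\cap U_\A(Z)=\emptyset)$, and let $\K_s$ be the family of $s$-element subsets of $K$. The reduction to one point per vertex region in the next lemma is known \citep{CP07,MC}.

\begin{lemma}\label{lem:red}
Almost surely $\g_n=\min\{|I|:\X_n\cap U_I(Z)=\emptyset\}\le d+1$. For $1\le s\le d$,
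\begin{equation}\label{eq:IE}
P(\g_n>s)=P\bigl(\X_n\text{ meets }U_I(Z)\text{ for every }I\in\K_s\bigr)=\sum_{\A\subseteq\K_s}(-1)^{|\A|}Q_n(\A).
\end{equation}
\end{lemma}

\begin{proof}
The proximity regions of the sample points in $R_i$ are nested. Their union is $\{z:z_i\ge a_i+rZ_i\}$, and it contains $\X_n\cap R_i$. This gives the first claim. Since $U_I$ shrinks as $I$ grows, \eqref{eq:IE} follows by inclusion and exclusion.
\end{proof}

We write $\F$ for the class of distributions $F$ whose support contains $e_1,\dots,e_k$ and for which $V_i(t)>0$ for all $i$ and all $t>0$. It includes every distribution with an almost everywhere positive density. Throughout, $E_0,E_1,\dots,E_k$ are independent standard exponential variables, $(n)_j:=n(n-1)\cdots(n-j+1)$, and $|v|:=\sum_iv_i$ for a nonnegative vector $v$. The letters $b$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

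\medskip\noindent
\textbf{Summary of results.} Our four main results correspond, in order, to those of \cite{C20}.
\begin{itemize}
\item Theorem \ref{thm:exact} gives the exact distribution for all $d$ and $F$, and an approximation with an explicit error.
\item Theorem \ref{thm:unif}, the central result, gives the limit law for uniform data for all $d$, $r$ and $c$, with rates. Theorem \ref{thm:window} describes the jumps.
\item Theorem \ref{thm:iff} characterizes the distributions that have a limit law. Theorem \ref{thm:power} computes this law for densities of power type.
\item Theorem \ref{thm:mult} treats a growing number of simplices.
\end{itemize}

\section{The Distribution of the Domination Number in One Simplex}
\label{sec:one}

\subsection{Exact Distribution of $\g_n(F,r,c)$}

By \eqref{eq:IE} it is enough to find $Q_n(\A)$. Let $V_i^{-1}(v):=\inf\{t:V_i(t)\ge v\}$, with $\inf\emptyset=\infty$, and put
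\[
Z_i^\circ:=V_i^{-1}(E_i/n),\qquad Q_n^\circ(\A):=\E\exp\bigl(-nF(U_\A(Z^\circ))\bigr).
\]

\begin{theorem}\label{thm:exact}
\textbf{(Main Result 1)}
\begin{itemize}
\item[(i)] For all $n\ge1$, $r\ge1$ and $c$,
\[
Q_n(\A)=\sum_{\substack{L\subseteq K\\ 1\le|L|\le n}}(n)_{|L|}\int
\Bigl[1-F\Bigl(U_\A(u)\cup\bigcup_{i\in K}R_i(u_i)\Bigr)\Bigr]^{n-|L|}
\prod_{i\in L}\I\bigl(x^i\notin U_\A(u)\bigr)\,F(dx^i).
\]
Here $x^i$ ranges over $R_i$, $u_i=x^i_i-c_i$ for $i\in L$, and $u_i=\infty$ for $i\notin L$.
\item[(ii)] Let $r>1$ and $n\ge2k$. Put $\delta:=\mu^2(r-1)/(r+1)$ and $\eta_n:=\sum_ie^{-nV_i(\delta)}$. There is a constant $C_d$, depending only on $d$, such that
\[
|Q_n(\A)-Q_n^\circ(\A)|\le\eta_n+C_d\min\Bigl\{\frac1n,\ \frac{Q_n^\circ(\A)}{n^{1/3}}+e^{-n^{1/3}/4}\Bigr\}.
\]
\end{itemize}
\end{theorem}

Let $\Pi_n$ be a Poisson process with intensity $nF$, independent of the $E_i$. Then $Q_n^\circ(\A)$ is the probability that $\Pi_n$ misses $U_\A(Z^\circ)$. Hence, for $1\le s\le d$,
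\begin{equation}\label{eq:pois}
P(\g_n>s)=P\bigl(\Pi_n\text{ meets }U_I(Z^\circ)\text{ for every }I\in\K_s\bigr)+O(n^{-1}+\eta_n).
\end{equation}
The implied constant depends only on $d$, and $\eta_n$ is exponentially small for each $F\in\F$.

\subsection{Asymptotic Distribution of $\g_n(\U,r,c)$}

\begin{theorem}\label{thm:unif}
\textbf{(Main Result 2)}
Let $F=\U$, let $d\ge1$, and let $c$ be any center. Put $\theta:=r^*(r^*-1)^{d-1}$. The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $r>r^*$, then $P(\g_n\ne1)=O(e^{-bn})$. If $1\le r<r^*$, then $P(\g_n\ne d+1)=O(e^{-bn})$. This part holds for every $F\in\F$.
\item[(ii)] If $r=r^*$, then $\g_n-d\law\BER(p)$, where
\begin{equation}\label{eq:p}
p=\E\prod_{I\subseteq J,\ |I|=d}\Bigl[1-\exp\Bigl(-d!\,\theta\prod_{i\in I}E_i^{1/d}\Bigr)\Bigr].
\end{equation}
Thus $p=1$ if $q<d$, and $0<p<1$ if $q\ge d$. The difference $P(\g_n=d+1)-p$ is $O(e^{-bn})$ if $c$ is the centroid or $d=1$. Otherwise it is $O((\log n)^{d-2}/n)$.
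\item[(iii)] If $r=r^*$ and $1\le s\le\min(q,d-1)$, then
\begin{equation}\label{eq:atoms}
P(\g_n=s)\sim\binom qs\frac{d!\,(d-s)^{s-1}}{(s-1)!\,((d)_s)^d\,\theta^s}\cdot\frac{(\log n)^{s-1}}{n^{d-s}} .
\end{equation}
\end{itemize}
\end{theorem}

So the limit is non-degenerate exactly when $r=r^*$ and the smallest coordinate of $c$ is attained at least $d$ times.

For $d=1$ we have $\theta=r^*$. Formula \eqref{eq:p} gives $r^*/(r^*+1)$ when $q=1$ and $(2/3)^2=4/9$ when $q=2$, which is Main Result 2 of \cite{C20}. For $d=q=2$, the number $1-p$ is the double integral of \cite{CP07}. Integrating out $E_1+E_2$ gives it the closed form
\[
1-p=\int_0^{\pi/2}\frac{\sin\phi\,d\phi}{(1+\theta\sin\phi)^2}=\frac1{1-\theta^2}-\frac{\theta\arccos\theta}{(1-\theta^2)^{3/2}} .
\]

At the centroid we have $q=d+1$, $r^*=(d+1)/d$ and $d!\,\theta=\kappa_d:=(d+1)!/d^d$. Part (iii) therefore proves the conjecture of Ceyhan and Priebe with the exact rate.

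\begin{corollary}\label{cor:conj}
Statement \eqref{eq:conj} holds in every dimension. For $d\ge2$, in the setting of \eqref{eq:conj},
\[
P(\g_n<d)\sim P(\g_n=d-1)\sim A_d\frac{(\log n)^{d-2}}n,\qquad A_d:=\frac{d(d+1)}{2\,(d-2)!\,\kappa_d^{\,d-1}} .
\]
\end{corollary}

In the plane this says $P(\g_n=1)\sim2/n$. For comparison, \citet[Table 1]{CP05} report the frequencies $.027$, $.010$ and $.007$ for $n=100$, $200$ and $300$, each from $1000$ replicates.

\subsection{Behavior at the Jumps}

The jumps in Theorem \ref{thm:unif} become continuous transitions when the parameters vary on the scale $n^{-1/d}$.

\begin{theorem}\label{thm:window}
Let $c^{(n)}\to c$ and $r_n\to r^*$, where $r^*$ and $\theta$ are those of the center $c$. Suppose that
\[
n^{1/d}\bigl[1-r_n(1-c_i^{(n)})\bigr]\to\tau_i\in[-\infty,\infty]\qquad(i\in K),
\]
and put $T_i:=\max\{0,\tau_i+(\theta E_i)^{1/d}\}$. With the convention $0\cdot\infty=0$, the variable $\g_n=\g_n(\U,r_n,c^{(n)})$ satisfies
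\begin{align*}
P(\g_n>s)&\to\exp\Bigl(-\frac1\theta\sum_i\max(0,-\tau_i)^d\Bigr)\qquad(1\le s<d),\\
P(\g_n=d+1)&\to\E\prod_{j\in K}\Bigl[1-\exp\Bigl(-d!\prod_{i\ne j}T_i\Bigr)\Bigr].
\end{align*}
\end{theorem}

The first limit does not depend on $s$. Thus, on its way from $d+1$ to $1$, the limit law skips the values $2,\dots,d-1$. On the line, the choice $c^{(n)}=1/2-x/n$ and $r_n=1/(1-c^{(n)})$ with $x\ge0$ gives $P(\g_n=2)\to\frac23(1-\frac13e^{-4x})$. This connects the values $4/9$ and $2/3$ on the two sides of the second jump observed by \cite{C20}.

\section{Asymptotic Distribution of $\g_n(F,r,c)$}
\label{sec:nonunif}

By Theorem \ref{thm:unif}(i), only the case $r=r^*$ remains. For $v\in(0,\infty)^k$, $h>0$ and $1\le s\le d$, put
\begin{gather*}
H_\A(v):=|v|+F\bigl(U_\A(V_1^{-1}(v_1),\dots,V_k^{-1}(v_k))\bigr),\\
\Phi_s(h):=\frac{k!}{h^k}\sum_{\A\subseteq\K_s}(-1)^{|\A|}\vol\{v:H_\A(v)\le h\}.
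\end{gather*}

\begin{theorem}\label{thm:iff}
\textbf{(Main Result 3)}
Let $r=r^*$ and $\rho\in[0,1]$.
\begin{itemize}
\item[(i)] Let $F\in\F$ and $1\le s\le d$. Then $P(\g_n>s)\to\rho$ if and only if $\Phi_s(h)\to\rho$ as $h\downarrow0$. In particular, $\g_n$ has a limit law if and only if $\Phi_1,\dots,\Phi_d$ have limits at $0$.
\item[(ii)] Consider the PICD on $(0,1)$ with $c<1/2$. Let $F$ be a continuous distribution function with $F(rc)<1$, and suppose that $M(t):=F(t)+F(c+t/r)-F(c)$ is positive for $t>0$. Then
\[
\g_n-1\law\BER(\rho)\qquad\text{if and only if}\qquad\lim_{t\downarrow0}\frac{F(t)}{M(t)}=\rho .
\]
\end{itemize}
\end{theorem}

The case $c>1/2$ follows by reflection, and the case $c=1/2$ falls under part (i). No density is required. Under the hypotheses of Main Result 3(ii) of \cite{C20}, the density $f$ has a first non-vanishing right derivative of some order $j$ at $0$ or at $c$. Taylor's formula then gives
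\[
\frac{F(t)}{M(t)}\to\frac{f^{(j)}(0^+)}{f^{(j)}(0^+)+(1-c)^{j+1}f^{(j)}(c^+)},
\]
which is his limit. His proof also uses that the sample maximum tends to $1$, and this implies $F(rc)<1$.

We next compute the limit law in all dimensions under two assumptions.
\begin{itemize}
\item[(P1)] On a closed neighborhood of the boundary of $\Delta$, $F$ has density $g(x)\prod_ix_i^{\alpha_i-1}$ with respect to $\U$, where $\alpha_i>0$ and $g$ is continuous and positive.
\item[(P2)] For $i\in J$ we have $V_i(t)\sim\omega_it^{\beta_i}$ as $t\downarrow0$, where $\omega_i,\beta_i>0$.
\end{itemize}
Define the \emph{weights} $w_i:=\alpha_i/\beta_i$ for $i\in J$, and $w(I):=\sum_{i\in I\cap J}w_i$. For nonempty $L\subseteq J$ with $L\ne K$, let $\Delta_L:=\{z\in\Delta:z_i=0\text{ for }i\in L\}$. Let $\sigma_L$ be Lebesgue measure on this face in all but one of the coordinates outside $L$; it is a unit mass if the face is a vertex. Define the finite measure
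\[
\nu_L(dz):=d!\,\Bigl(\prod_{i\in L}\frac{r^{\alpha_i}}{\alpha_i\,\omega_i^{w_i}}\Bigr)g(z)\prod_{j\notin L}z_j^{\alpha_j-1}\,\sigma_L(dz).
\]

\begin{theorem}\label{thm:power}
Let $r=r^*$, and let $F\in\F$ satisfy (P1) and (P2). Given $E_1,\dots,E_k$, take independent Poisson processes $\Pi^L$ with intensities $\bigl(\prod_{i\in L}E_i^{w_i}\bigr)\nu_L$, one for each such $L$ with $w(L)=1$. Call $I\subseteq K$ \emph{covering} if one of the following holds:
\begin{itemize}
\item $I=K$ or $w(I)>1$;
\item $I\ne K$, $w(I)=1$, and no point $z$ of $\Pi^{I\cap J}$ satisfies $z_i<a_i$ for all $i\in I\setminus J$.
\end{itemize}
Then $\g_n\law\min\{|I|:I\text{ is covering}\}$.
\end{theorem}

\noindent\textbf{Examples.}
(a) Let $F$ have a continuous positive density $f$ on $\Delta$ with respect to $\U$. By Lemma \ref{lem:geom}(a) and \eqref{eq:cone}, we have $\alpha_i=1$, $\beta_i=d$ and $\omega_i=f(c)/\mu^{d-1}$. So $\g_n-d$ has a Bernoulli limit. Its parameter is \eqref{eq:p} with $\theta$ replaced by $\theta f(e_j)/f(c)$ in the factor indexed by $I=K\setminus\{j\}$.

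(b) Let $F$ be the symmetric Dirichlet distribution with parameter $\alpha$, and let $c$ be the centroid. Then $w_i=\alpha/d$. If $\alpha=d/s$ with $s\in\{1,\dots,d\}$, the limit is non-degenerate on $\{s,s+1\}$. For every other $\alpha$, $\g_n\to\min(\lceil d/\alpha\rceil,d+1)$ in probability.

(c) The limit need not be a two-point law. Let $J=\{1\}$, and let $F$ be a Dirichlet distribution with $\alpha_1=d$. For any $S\subseteq K\setminus\{1\}$, with positive probability $\Pi^{\{1\}}$ consists of one point close to each $e_j$ with $j\in S$. The smallest covering set is then $S\cup\{1\}$. Hence each of the values $1,\dots,d+1$ has positive limiting probability.

(d) A limit need not exist, even for a density bounded away from $0$ and $\infty$. On the line with $c<1/2$, take such a density which is continuous at $c$ and has $F(t)=t(1+\frac12\sin\log t)$ near $0$. Then $F(t)/M(t)$ oscillates, so $\g_n$ has no limit law.

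\section{The Distribution of the Domination Number in Multiple Simplices}
\label{sec:mult}

Let $\Y_m$ be a given set of $m$ points in $\R^d$ whose convex hull is divided into $\ell$ simplices, for instance by the Delaunay triangulation. Both $\Y_m$ and $\ell$ may depend on $n$. Let $\X_n$ be a uniform sample from the hull, and let $\lambda_j$ be the expected number of sample points in cell $j$. In each cell we build the PCD with the centroid as center and $r=(d+1)/d$.

Let $\g_{n,m}$ be the sum of the $\ell$ domination numbers, and let $B_n$ be the number of cells whose domination number is $d+1$. Write $p_d$ for the value of \eqref{eq:p} at the centroid.

\begin{theorem}\label{thm:mult}
\textbf{(Main Result 4)}
\begin{itemize}
\item[(i)] There are constants $b,C$, depending only on $d$, such that the total variation distance satisfies
\[
d_{TV}\bigl(B_n,\BIN(\ell,p_d)\bigr)\le C\sum_{j=1}^\ell e^{-b\lambda_j}.
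\]
For $d=1$ the bound also holds for $\g_{n,m}-\ell$. It then holds for any $c$ with $r=r^*$, with $p$ in place of $p_d$ and with constants depending on $c$.
\item[(ii)] Let $d\ge2$, $\ell\to\infty$ and $\min_j\lambda_j\to\infty$. Put $D_n:=A_d\sum_j(\log\lambda_j)^{d-2}/\lambda_j$. Then
\[
\g_{n,m}=\ell(d+p_d)-(1+o_P(1))D_n+\sqrt{\ell p_d(1-p_d)}\;\xi_n,\qquad\text{where }\xi_n\law N(0,1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $N_j\sim\BIN(n,\lambda_j/n)$ be the number of points in cell $j$. Given these counts, the cells contain independent uniform samples. We set $\g_0:=0$.

(i) By Theorem \ref{thm:unif}(ii), $|P(\g_N=d+1)-p_d|\le Ce^{-bN}$ for all $N\ge0$. Given the counts, couple the indicator of each cell with its own $\BER(p_d)$ variable, independently over the cells. The coupling fails with probability at most
\[
C\sum_j\E e^{-bN_j}\le C\sum_j\exp\bigl(-(1-e^{-b})\lambda_j\bigr).
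\]
For $d=1$ this argument applies to every $c$. Moreover $\g_{n,m}-\ell=B_n$ unless a cell is empty, which has probability at most $\sum_je^{-\lambda_j}$.

(ii) The function $\psi(N):=d+p_d-\E\g_N$ is bounded. By Theorem \ref{thm:unif}(ii) and Corollary \ref{cor:conj},
\[
\psi(N)\sim\psi_0(N):=A_d(\log N)^{d-2}/N .
\]
Chernoff's inequality gives $P(|N_j-\lambda_j|>\lambda_j^{3/4})\le2\exp(-\lambda_j^{1/2}/3)$. Hence $\E|\psi(N_j)-\psi_0(\lambda_j)|=o(\psi_0(\lambda_j))$ uniformly in $j$, and so $\sum_j\psi(N_j)/D_n\to1$ in $L^1$. The conditional mean of $\g_{n,m}$ given the counts is therefore $\ell(d+p_d)-(1+o_P(1))D_n$.

The variance of $\g_N$ is bounded and tends to $p_d(1-p_d)$. So the conditional variance of $\g_{n,m}$ is $(1+o_P(1))\,\ell p_d(1-p_d)$. The summands are bounded and conditionally independent, and the Berry--Esseen inequality, applied conditionally, completes the proof.
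\end{proof}

\section{Practical Application: Testing Uniformity}
\label{sec:test}

In the setting of Section \ref{sec:mult}, the test proposed for the plane by \cite{CP05} compares
\[
S_n:=\frac{\g_{n,m}-\ell(d+p_d)}{\sqrt{\ell p_d(1-p_d)}}
\]
with standard normal quantiles. Having many cells, each with many points, is not enough to justify this. Theorem \ref{thm:mult} gives the exact requirement at once.

\begin{corollary}\label{cor:test}
\begin{itemize}
\item[(i)] Under the assumptions of Theorem \ref{thm:mult}(ii), $S_n\law N(0,1)$ if and only if $D_n=o(\sqrt\ell)$. If $D_n/\sqrt\ell\to\infty$, the left-sided and two-sided tests reject the true null hypothesis with probability tending to one.
\item[(ii)] A binomial test of nominal level $\alpha$, which compares $B_n$ with $\BIN(\ell,p_d)$, has size at most $\alpha+C\sum_je^{-b\lambda_j}$.
\end{itemize}
\end{corollary}

Suppose the cell volumes lie within a constant factor of each other. The condition in (i) is then $\ell^{3/2}(\log n)^{d-2}=o(n)$, which in the plane reads $\ell=o(n^{2/3})$. The test based on $B_n$ keeps its level asymptotically for all $\ell\le b'n/\log n$, where $b'$ is a small constant. On the line, Theorem \ref{thm:mult}(i) justifies approach (iii) of \citet[Section 6]{C20}: with about $\sqrt n$ equal subintervals, the error of its binomial approximation is $O(\sqrt n\,e^{-b\sqrt n})$.

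The test based on $B_n$ is also consistent against segregation and association. Suppose that in every cell the barycentric coordinates have the same continuous positive density $f$. Suppose also that $f(e_j)<f(c)$ for all $j$, or that $f(e_j)>f(c)$ for all $j$. Let $\ell\to\infty$ and $\min_j\lambda_j\to\infty$. By Example (a) and Chebyshev's inequality applied given the counts, $B_n/\ell$ converges in probability to a constant. This constant is smaller than $p_d$ in the first case and larger in the second, so the power of the two-sided test tends to one.

\section{Discussion and Conclusions}
\label{sec:disc}

The threshold $r^*=1/\max_i(1-c_i)$ has the same form in every dimension and for every $F\in\F$. The behavior at the threshold is governed by a count of exponents. For uniform data, each of the best points of the regions $R_i$, $i\in J$, leaves uncovered a slab of width of order $n^{-1/d}$. It takes $d$ such slabs to cut the uncovered volume down to order $1/n$. This explains both the values $d$ and $d+1$ and the condition $q\ge d$. The exponential rate at the centroid has a separate cause: the integrand in the exact formula is built from a homogeneous function, so its integral is essentially independent of $n$.

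Our exact distribution is an integral; we do not have a closed form for $d\ge2$ like the one known for uniform data on the line. We have conditioned on $\Y_m$, although the bound in Theorem \ref{thm:mult}(i) can be averaged over a random $\Y_m$. Triangulations with a bounded mean number of points per cell are not covered. Finally, the inequality $1-e^{-x}\le x$ in \eqref{eq:p} gives $p_d\le\kappa_d^{d+1}$, which decreases quickly for large $d$. In high dimensions a test against segregation based on $B_n$ will therefore need very many cells.

\newpage
\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary Materials for Section \ref{sec:one}}

\subsection{Proof of Theorem \ref{thm:exact}}

(i) Let $L$ index the vertex regions that contain a sample point. Almost surely each $R_i$ with $i\in L$ has a unique sample point $x^i$ with least $i$th coordinate. The labels of these points can be chosen in $(n)_{|L|}$ ways. Given their positions, the event in question occurs exactly when no $x^i$ lies in $U_\A(u)$ and the other $n-|L|$ points avoid $U_\A(u)$ and all the sets $R_i(u_i)$. This gives the formula.

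(ii) Suppose that $\sum_jx_j=1$, that $x_j\le c_jx_i/c_i$ for all $j$, and that $x_i<c_i+t$. Then for every $j$,
\begin{equation}\label{eq:cone}
x_j=1-\sum_{l\ne j}x_l>1-(1-c_j)(1+t/c_i)\ge c_j-t/\mu .
\end{equation}
Also $c_j-a_j=(r-1)(1-c_j)\ge(r-1)\mu\ge r\delta+\delta/\mu$. So every $x\in R_i(\delta)$ has $x_j>a_j+r\delta$ for all $j$. It follows that $U_\A(u)$ is disjoint from all the sets $R_i(\delta)$ whenever $u\in[0,\delta]^k$.

The event $\{\max_iZ_i<\delta\}$ fails with probability at most $\sum_i(1-V_i(\delta))^n\le\eta_n$. On this event, the formula in (i) has $L=K$, the indicators equal one, and the sets in the union are disjoint up to null sets. The image of Lebesgue measure on $(0,V_i(\delta))$ under $V_i^{-1}$ equals the image of $F$, restricted to $R_i(\delta)$, under $x\mapsto x_i-c_i$. Let $\B:=\prod_i(0,V_i(\delta))$, and let $H_\A$ be as in Section \ref{sec:nonunif}. Then $H_\A\le1$ on $\B$, and
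\begin{equation}\label{eq:local}
0\le Q_n(\A)-(n)_k\int_\B(1-H_\A(v))^{n-k}\,dv\le\eta_n .
\end{equation}
On the other hand, by definition,
\begin{equation}\label{eq:laplace}
Q_n^\circ(\A)=n^k\int_{(0,\infty)^k}e^{-nH_\A(v)}\,dv .
\end{equation}
Since $H_\A(v)\ge|v|$, the part of \eqref{eq:laplace} that comes from outside $\B$ also lies in $[0,\eta_n]$.

It remains to compare the two integrals over $\B$. Let $g_n(y):=(n)_kn^{-k}(1-y/n)^{n-k}$ for $0\le y\le n$. If $y\le n^{1/3}$, expanding the logarithm gives
\[
|g_n(y)-e^{-y}|\le C\,\frac{1+y^2}n\,e^{-y}\le C'\min\{n^{-1}e^{-y/2},\ n^{-1/3}e^{-y}\},
\]
with constants depending only on $d$. If $y>n^{1/3}$, then since $n\ge2k$ both $g_n(y)$ and $e^{-y}$ are at most $e^{-y/2}\le e^{-n^{1/3}/4}e^{-y/4}$. Take $y=nH_\A(v)\ge n|v|$ and integrate against $n^k\,dv$. As $n^k\int e^{-n|v|/4}\,dv=4^k$, both bounds follow. \qed

\subsection{Two Lemmas for Uniform Data}

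\begin{lemma}\label{lem:geom}
Let $F=\U$. For $t_i\ge0$ and $1\le|I|=s\le d$, write $W_I:=\{z\in\Delta:z_i<t_i\text{ for all }i\in I\}$.
\begin{itemize}
\item[(a)] $V_i(t)=t^d/c_i^{d-1}$ for $0\le t\le\mu^2$.
\item[(b)] If $\sum_{i\in I}t_i\le1$, then
\[
(d)_s\Bigl(1-\sum_{i\in I}t_i\Bigr)^{d-s}\prod_{i\in I}t_i\le\U(W_I)\le(d)_s\prod_{i\in I}t_i ,
\]
with equality when $s=d$. In all cases $\U(W_I)\ge2^{-d}\prod_{i\in I}\min(t_i,\frac1{2d})$.
\item[(c)] The sets $W_I$ with $|I|=d$ and $\max_{i\in I}t_i\le\frac1{2d}$ are pairwise disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\U$ is $d!$ times Lebesgue measure in any $d$ of the coordinates.

(a) By \eqref{eq:cone}, the constraints $x_j\ge0$ are redundant in $R_i(t)$ when $t\le\mu^2$. In the variables $y_j=c_jx_i/c_i-x_j$, $j\ne i$, the section at $x_i=c_i+u$ is therefore $\{y\ge0:\sum_jy_j=u/c_i\}$. Its measure in $d-1$ of these variables is $(u/c_i)^{d-1}/(d-1)!$. Integrate over $0<u<t$ and multiply by $d!$.

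(b) The coordinates $(z_i)_{i\in I}$ have joint density $(d)_s(1-\sum_{i\in I}z_i)^{d-s}$. For the last claim, replace $t_i$ by $\min(t_i,\frac1{2d})$.

(c) If $I=K\setminus\{j\}$, then $W_I\subseteq\{z:z_j>1/2\}$.
\end{proof}

The next lemma is a version of the lemma of \cite{Br} on tails of products. We give a direct proof.

\begin{lemma}\label{lem:prod}
Let $Y>0$ be integrable and independent of $E_0,\dots,E_s$. For $s\ge1$, as $\lambda\to\infty$,
\[
\E\exp\bigl(-\lambda(E_1\cdots E_s/Y)^{1/d}\bigr)\sim d!\,\E[Y]\,\frac{(d\log\lambda)^{s-1}}{(s-1)!\,\lambda^d}.
\]
For $s=0$ the left side is $o(\lambda^{-d})$.
\end{lemma}

\begin{proof}
The left side equals $P\bigl(E_0^dY/(E_1\cdots E_s)>\lambda^d\bigr)$. For $s=0$ the claim holds because $E_0^dY$ is integrable.

For $s\ge1$, represent $E_i=\zeta_iG_i$ for $1\le i\le s$. Here $\zeta_i$ is uniform on $(0,1)$, $G_i$ is gamma with shape $2$, and all factors are independent. Put $T:=1/\prod_i\zeta_i$ and $S:=E_0^dY/\prod_iG_i$. Since $\E[1/G_i]=1$, we have $\E S=d!\,\E Y$. For $x\ge1$,
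\[
P(T>x)=\frac1x\sum_{j=0}^{s-1}\frac{(\log x)^j}{j!}.
\]
Hence, for each $y>0$, the ratio $P(T>x/y)/P(T>x)$ is at most $\max(1,y)$ and tends to $y$ as $x\to\infty$. By dominated convergence, $P(TS>x)\sim\E[S]\,P(T>x)$. Take $x=\lambda^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

\textbf{Part (i).} Let $F\in\F$. If $r>r^*$ and $i\in J$, then $a_i<0$. The set $U_{\{i\}}(Z)$ is empty when $Z_i<-a_i/r$, and this inequality fails with probability $(1-V_i(-a_i/r))^n$.

If $r<r^*$, then all $a_i$ are positive. So $U_{K\setminus\{j\}}(Z)$ contains the fixed neighborhood $U_{K\setminus\{j\}}(0)$ of $e_j$, which has positive mass. The probability that the sample misses one of these $k$ neighborhoods is exponentially small. Lemma \ref{lem:red} gives both claims.

\medskip
From now on $F=\U$ and $r=r^*$. Then $r\mu=r-1$, so $\theta=r^d\mu^{d-1}$. Lemma \ref{lem:geom}(a) gives
\begin{equation}\label{eq:thr}
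a_i+rV_i^{-1}(v)=(\theta v)^{1/d}\qquad\text{for }i\in J,\ 0<v<V_i(\delta).
\end{equation}
Since $r\le2$, this quantity is at most $r\delta\le\mu^2\le1/(2d)$.

\medskip\noindent
\textbf{Part (iii).} For $1\le l\le d-1$ put $\rho_l:=(\log n)^{l-1}n^{l-d}$. By the second bound in Theorem \ref{thm:exact}(ii), estimates of $Q_n^\circ$ at these orders carry over to $Q_n$. In computing $Q_n^\circ$ we may restrict to the event $\{\max_{i\in K}E_i\le\sqrt n\}$, whose complement has probability at most $ke^{-\sqrt n}$. On this event \eqref{eq:thr} applies to $v=E_i/n$ for large $n$. We need three estimates.

First, let $\emptyset\ne I\ne K$ with $l:=|I\cap J|\le d-1$. If $l\ge1$, the last claim of Lemma \ref{lem:geom}(b) gives
$n\,\U(U_I(Z^\circ))\ge b\,n^{1-l/d}\prod_{i\in I\cap J}E_i^{1/d}$, and we apply Lemma \ref{lem:prod} with $Y=1$. If $l=0$, then $U_I(Z)$ contains the fixed set $U_I(0)$, which has positive mass. Thus
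\begin{equation}\label{eq:upper}
Q_n(\{I\})=O(\rho_l)\quad\text{if }l\ge1,\qquad Q_n(\{I\})=O(e^{-bn})\quad\text{if }l=0 .
\end{equation}

Second, let $I\subseteq J$ with $|I|=s\le d-1$, and put $\lambda:=(d)_s\,\theta^{s/d}n^{1-s/d}$. By Lemma \ref{lem:geom}(b) there is a non-random sequence $\ve_n\to0$ such that
\[
(1-\ve_n)\lambda\prod_{i\in I}E_i^{1/d}\le n\,\U(U_I(Z^\circ))\le\lambda\prod_{i\in I}E_i^{1/d}.
\]
Since $d\log\lambda\sim(d-s)\log n$, Lemma \ref{lem:prod} yields
\begin{equation}\label{eq:single}
Q_n(\{I\})\sim\frac{d!\,(d-s)^{s-1}}{(s-1)!\,((d)_s)^d\,\theta^s}\,\rho_s .
\end{equation}

Third, let $I\ne I'$ be two such sets of size $s$. The mass of a union is at least the geometric mean of the two masses. Hence
\[
n\,\U\bigl(U_{\{I,I'\}}(Z^\circ)\bigr)\ge(1-\ve_n)\lambda\Bigl(\frac1Y\prod_{i\in I\cap I'}E_i\Bigr)^{1/d},
\qquad Y:=\prod_{i\in I\triangle I'}E_i^{-1/2}.
\]
Here $\E Y<\infty$ and $|I\cap I'|<s$. So Lemma \ref{lem:prod} gives $Q_n(\{I,I'\})=o(\rho_s)$.

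The event $\{\g_n\le s\}$ is the union over $I\in\K_s$ of the events $\{\X_n\cap U_I(Z)=\emptyset\}$. By \eqref{eq:upper}, the sets $I\not\subseteq J$ contribute $o(\rho_s)$. By \eqref{eq:single}, the third estimate and Bonferroni's inequalities, $P(\g_n\le s)$ is asymptotic to the right side of \eqref{eq:atoms}. Finally, \eqref{eq:upper} gives $P(\g_n\le s-1)=o(\rho_s)$.

\medskip\noindent
\textbf{Part (ii).} Let $\mathcal C:=\{I\subseteq J:|I|=d\}$ and $\A\subseteq\mathcal C$. By \eqref{eq:thr} and Lemma \ref{lem:geom}(b),(c), the function $H_\A$ agrees on $\B$ with
\[
\widetilde H(v):=|v|+d!\,\theta\sum_{I\in\A}\prod_{i\in I}v_i^{1/d}.
\]
This function is homogeneous of degree one on $(0,\infty)^k$. So $\vol\{\widetilde H\le h\}=\omega h^k$ for a constant $\omega$, and for every $n>k$,
\[
(n)_k\int_{(0,\infty)^k}(1-\widetilde H)_+^{n-k}\,dv
=(n)_k\,k\omega\int_0^1(1-h)^{n-k}h^{k-1}\,dh
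=k!\,\omega=\int_{(0,\infty)^k}e^{-\widetilde H}\,dv .
\]
The function $(n)_k(1-\widetilde H)_+^{n-k}$ is at most $(n)_k(1-|v|)_+^{n-k}$. The latter is a Dirichlet density under which $P(v_i\ge x)=(1-x)^n$. Hence the part of the first integral outside $\B$ is at most $\eta_n$. Together with \eqref{eq:local}, this gives
\[
\Bigl|Q_n(\A)-\E\exp\Bigl(-d!\,\theta\sum_{I\in\A}\prod_{i\in I}E_i^{1/d}\Bigr)\Bigr|\le\eta_n\qquad(n\ge2k).
\]
By inclusion and exclusion, the sample meets all the sets $U_I(Z)$, $I\in\mathcal C$, with probability $p+O(\eta_n)$.

This probability differs from $P(\g_n=d+1)$ by at most $\sum_{I\in\K_d\setminus\mathcal C}Q_n(\{I\})$. At the centroid the sum is empty. Otherwise each of its terms has $|I\cap J|\le d-1$. By \eqref{eq:upper}, the sum is then $O(e^{-bn})$ if $d=1$ and $O(\rho_{d-1})$ if $d\ge2$. For $d\ge2$, \eqref{eq:upper} also gives $P(\g_n\le d-1)=O(\rho_{d-1})\to0$. This proves (ii). \qed

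\subsection{Proof of Theorem \ref{thm:window}}

For large $n$ the numbers $\delta$ and $V_i(\delta)$ are bounded away from zero, so the error in \eqref{eq:pois} tends to zero. Condition on $E_1,\dots,E_k$, and put $t_i:=1-r_n(1-c_i^{(n)})+r_nZ_i^\circ$. By Lemma \ref{lem:geom}(a),
\[
n^{1/d}t_i\to\tau_i+(\theta E_i)^{1/d}.
\]
For $i\notin J$ this holds because $\tau_i=\infty$. Almost surely none of these limits is zero.

If the limit is negative for some $i$, then for large $n$ the set $U_I(Z^\circ)$ is empty for every $I$ containing $i$. The conditional probability of the event in \eqref{eq:pois} is then zero for every $s$.

Otherwise all $T_i$ are positive. By Lemma \ref{lem:geom}(b), $n\,\U(U_I(Z^\circ))\to\infty$ if $|I|<d$. The same holds if $|I|=d$ and $T_i=\infty$ for some $i\in I$. For the remaining $I\in\K_d$, the sets $U_I(Z^\circ)$ are eventually disjoint by Lemma \ref{lem:geom}(c), and $n\,\U(U_I(Z^\circ))\to d!\prod_{i\in I}T_i$.

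In both cases the conditional probability tends to $\I(\min_iT_i>0)$ for $s<d$, and to $\prod_j[1-\exp(-d!\prod_{i\ne j}T_i)]$ for $s=d$. Since $P(T_i>0)=\exp(-\max(0,-\tau_i)^d/\theta)$, bounded convergence completes the proof. \qed

\section{Supplementary Materials for Section \ref{sec:nonunif}}

\subsection{Proof of Theorem \ref{thm:iff}}

We use Karamata's Tauberian theorem \citep[Section XIII.5]{Fe} in the following form. Let $\nu$ be a measure on $(0,\infty)$ whose Laplace transform is finite on $(0,\infty)$, let $l$ be a positive integer, and let $\rho>0$. Then $\int e^{-\lambda y}\nu(dy)\sim\rho\lambda^{-l}$ as $\lambda\to\infty$ if and only if $\nu((0,h])\sim\rho h^l/l!$ as $h\downarrow0$.

\begin{lemma}\label{lem:taub}
Let $\varphi$ be bounded and measurable on $(0,\infty)$, and let $\Gamma_l$ be a gamma variable with integer shape $l$. Then $\E\varphi(\Gamma_l/n)\to\rho$ as $n\to\infty$ through the integers if and only if $l\,h^{-l}\int_0^h\varphi(y)y^{l-1}\,dy\to\rho$ as $h\downarrow0$.
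\end{lemma}

\begin{proof}
After adding a constant to $\varphi$ and $\rho$, we may assume that both are positive. The total variation distance between $\Gamma_l/\lambda$ and $\Gamma_l/\lfloor\lambda\rfloor$ tends to zero as $\lambda\to\infty$. So convergence through the integers is equivalent to convergence through the reals. Apply Karamata's theorem to $\nu(dy)=\varphi(y)y^{l-1}\,dy/(l-1)!$.
\end{proof}

\noindent
\textbf{Part (i).} Put $\Lambda_\A(h):=\vol\{v:H_\A(v)\le h\}$, so that $\Lambda_\A(0)=0$. The function $H_\A(v)-|v|$ is nonnegative and nondecreasing in $v_1$. For fixed $v_2,\dots,v_k$, the set of $v_1$ with $h<H_\A(v)\le h+\ve$ therefore has length at most $\ve$. It is empty unless $v_2+\dots+v_k\le h+\ve$. Hence
\[
0\le\Lambda_\A(h+\ve)-\Lambda_\A(h)\le\ve\,\frac{(h+\ve)^{k-1}}{(k-1)!}.
\]
So $\Lambda_\A$ is locally Lipschitz, with density $\varphi_\A(h)h^{k-1}/(k-1)!$ for some function $0\le\varphi_\A\le1$. By \eqref{eq:laplace}, $Q_n^\circ(\A)=\E\varphi_\A(\Gamma_k/n)$.

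Let $\varphi:=\sum_{\A\subseteq\K_s}(-1)^{|\A|}\varphi_\A$. By \eqref{eq:IE} and Theorem \ref{thm:exact}(ii), $P(\g_n>s)=\E\varphi(\Gamma_k/n)+o(1)$. By definition, $\Phi_s(h)=k\,h^{-k}\int_0^h\varphi(y)y^{k-1}\,dy$. Lemma \ref{lem:taub} gives the claim.

\medskip\noindent
\textbf{Part (ii).} A point to the left of $c$ can dominate the sample only if the sample lies in $[0,rc]$. This has probability $F(rc)^n\to0$.

Define $\chi(x):=x$ for $x<c$ and $\chi(x):=r(x-c)$ for $x>c$. Then $\chi(x)\le x$, and a point $x>c$ has proximity region $[\chi(x),1]$. So, almost surely, some point to the right of $c$ dominates the sample if and only if the sample point with least value of $\chi$ lies to the right of $c$.

Let $X\sim F$. The distribution function $\widetilde M$ of $\chi(X)$ is continuous and equals $M$ on $[0,c]$. Hence $W:=\widetilde M(\chi(X))$ is uniform on $(0,1)$. Put $\varphi(w):=P(X<c\mid W=w)$ for $w<1$, and $\varphi(w):=0$ for $w\ge1$. Let $W_{(1)}$ be the minimum of $n$ independent copies of $W$. By Scheff\'e's lemma, $nW_{(1)}$ tends to $\Gamma_1$ in total variation. Therefore
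\[
P(\g_n=2)=\E\varphi(W_{(1)})+o(1)=\E\varphi(\Gamma_1/n)+o(1).
\]
For $t\le c$ we have $\int_0^{M(t)}\varphi(w)\,dw=P(X<c,\ \chi(X)\le t)=F(t)$. The function $M$ is continuous and nondecreasing, and it vanishes only at $0$. Thus $h^{-1}\int_0^h\varphi\to\rho$ as $h\downarrow0$ if and only if $F(t)/M(t)\to\rho$ as $t\downarrow0$. Apply Lemma \ref{lem:taub} with $l=1$. \qed

\subsection{Proof of Theorem \ref{thm:power}}

We use \eqref{eq:pois} and condition on $E_1,\dots,E_k$. Write $t_i:=a_i+rZ_i^\circ$, and abbreviate $U_I(Z^\circ)$ to $U_I$. For $i\notin J$ we have $t_i\to a_i\in(0,1)$, because $F\in\F$. For $i\in J$, (P2) gives
\[
t_i^{\alpha_i}\sim r^{\alpha_i}\bigl(E_i/(n\omega_i)\bigr)^{w_i}.
\]

Let $L\subseteq J$ be nonempty with $L\ne K$. Parameterize $x\in\Delta$ by $y=(x_i)_{i\in L}$ and by $z\in\Delta_L$, where $x_j=(1-|y|)z_j$ for $j\notin L$. Then
\[
\U(dx)=d!\,(1-|y|)^{d-|L|}\,dy\,\sigma_L(dz).
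\]
For large $n$ the set $U_L$ lies in the neighborhood in (P1). Let $\A$ be a nonempty family of sets $I\ne K$, all with $I\cap J=L$. Substitute $y_i=t_iy_i'$ with $y_i'\in(0,1)$. The sets $\{z_j=a_j\}$, $j\notin J$, are $\sigma_L$-null, so dominated convergence gives
\begin{equation}\label{eq:face}
n^{w(L)}F\Bigl(\bigcup_{I\in\A}U_I\Bigr)\to
\Bigl(\prod_{i\in L}E_i^{w_i}\Bigr)\,\nu_L\Bigl(\bigcup_{I\in\A}\{z:z_i<a_i\text{ for all }i\in I\setminus J\}\Bigr).
\end{equation}
The limit is finite. It is also positive, since the set on the right contains a neighborhood in $\Delta_L$ of $e_j$ for any $I\in\A$ and $j\notin I$. If instead $I\cap J=\emptyset$, then $F(U_I)\ge F(U_I(0))>0$.

Consequently, for $I\ne K$, the conditional probability that $\Pi_n$ meets $U_I$ tends to one if $w(I)<1$ and to zero if $w(I)>1$.

Now let $L\ne L'$ be subsets of $J$ of weight one. Neither contains the other, so $w(L\cup L')>1$. The set $U_L\cap U_{L'}=U_{L\cup L'}$ therefore has mass $o(1/n)$. This follows from \eqref{eq:face} if $L\cup L'\ne K$; otherwise the set is empty for large $n$.

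Let $\A$ be any family of sets $I\ne K$ of weight one, and group its members according to $L=I\cap J$. By the previous paragraph, $nF(\bigcup_{I\in\A}U_I)$ tends to the sum over the groups of the limits in \eqref{eq:face}. So the conditional probability that $\Pi_n$ misses all $U_I$, $I\in\A$, tends to the conditional probability that all $I\in\A$ are covering.

Inclusion and exclusion, bounded convergence and \eqref{eq:pois} now give
\[
P(\g_n>s)\to P(\text{no }I\in\K_s\text{ is covering})\qquad(1\le s\le d).
\]
Every superset of a covering set is covering. The right side is therefore the probability that the smallest covering set has more than $s$ elements. \qed

\end{document}
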